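\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\loc}{\mathbb{L}}
\newcommand{\glob}{\mathbb{G}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\dllite}{\textit{DL-Lite}\xspace}
\newcommand{\dlcore}{\textit{DL-Lite}$_{\mathit{core}}$\xspace}
\newcommand{\dlfr}{\textit{DL-Lite}$_{\mathcal{FR}}$\xspace}
\newcommand{\Tutor}{\mathtt{Tutor}}
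\newcommand{\Teaches}{\mathtt{Teaches}}
\newcommand{\Course}{\mathtt{Course}}
\newcommand{\Retired}{\mathtt{Retired}}
\newcommand{\ann}{\mathtt{ann}}

\title{On the Inexpressibility of Model-based Evolution\\
in DL-Lite: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based semantics expand or contract a knowledge base (KB) by changing its
models as little as possible. Zheleznyakov, Kharlamov, Nutt, and Calvanese
considered eight such semantics and four evolution tasks. Their main result
says that in 26 of the 32 combinations the outcome need not be the set of models
of a \dlfr KB. We give a short proof that treats all 32 combinations at once,
using one \dlcore KB and one elementary lemma. Like the original, it takes
distances that count changes to be natural numbers. We also determine what
happens if infinite counts are admitted and regarded as equal: inexpressibility
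then holds in 31 combinations and is false in the remaining one.
\end{abstract}

\section{Introduction}

Description Logic (DL) knowledge bases have to be kept up to date, either by
\emph{expansion} with new information or by \emph{contraction} of information
that is no longer trusted. A \emph{model-based} semantics specifies the outcome
as a set of interpretations that carry out the requested change and stay close
to the old models. To store this outcome, one needs a KB that has exactly these
interpretations as its models.

Zheleznyakov, Kharlamov, Nutt, and Calvanese~\cite{ZKNC} asked whether such a KB
exists in \dllite~\cite{CDLLR}. They considered four tasks (expansion and
contraction, each at the TBox and at the ABox level) and eight semantics. Their
main result consists of Theorems~4.4, 4.5, 4.7, and~4.8 of~\cite{ZKNC} and is
summarized in their Table~1. It says that \dlfr is not closed under the two TBox
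tasks for any of the eight semantics, nor under the two ABox tasks for five of
them, even if the change is a single assertion.

We reprove this result from one observation. Suppose that Ann teaches an unnamed
course and then stops teaching. Minimal change gives no reason to delete the
course, so afterwards \emph{some course exists}. The course can be any element,
and no role need connect it to anything. But when all roles are empty, a KB can
only inspect elements one at a time, so it cannot notice that there is no course
at all.

The contributions are as follows.
\begin{itemize}
\item With counting distances taken to be natural numbers, we prove
  inexpressibility for all four tasks and all eight semantics, using one \dlcore
  KB and one assertion of change per task (Theorem~\ref{thm:main}). The same
  results cannot be expressed in $\mathcal{SHOIQ}$ either
  (Corollary~\ref{cor:shoiq}).
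\item Two interpretations can differ on infinitely many atoms. If such counts
  are admitted and compared as cardinals, then one case of the result
  of~\cite{ZKNC} is false (Proposition~\ref{prop:false}). The other 31
  combinations remain inexpressible (Proposition~\ref{prop:rest}).
\end{itemize}

\paragraph{Delta from the Earlier Proof}
The proof in~\cite{ZKNC} first establishes a disjunction property of \dlfr,
using canonical models and a disjoint union construction. It then applies this
property to several KBs, with case analyses of the nearest interpretations that
vary with the task and the distance. The proof below needs none of these steps
and relies on no external result. It also covers the six combinations listed as
open in~\cite{ZKNC}, and it avoids the functionality assertion used there for
two others.

\paragraph{Structure of the Paper}
Sections~\ref{sec:prelim} and~\ref{sec:framework} contain the definitions and the
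example. The whole proof is in Section~\ref{sec:main}.
Section~\ref{sec:infinite} is a supplement on infinite counts, on which the
proof does not depend. Section~\ref{sec:related} reviews related work, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Fix a countable signature of concept names $A$ and role names $P$ that includes
the names used in our examples. Roles $R$, basic concepts $B$, and concepts $C$
are given by
\[
  R ::= P \mid P^-, \qquad B ::= A \mid \exists R, \qquad C ::= B \mid \lnot B.
\]
A KB $\K=\T\cup\A$ is a finite set of assertions. Its \emph{ABox} $\A$ contains
membership assertions $B(a)$ and $P(a,b)$, with constants $a,b$. In \dlcore, its
\emph{TBox} $\T$ contains concept inclusions $B\ISA C$. The logic \dlfr adds role
inclusions $R_1\ISA R_2$ and functionality assertions $(\mathsf{funct}\ R)$,
subject to a restriction on their joint use that plays no part here.

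As in~\cite{ZKNC}, all interpretations share a countably infinite domain
$\Delta$, in which every constant denotes itself. An \emph{interpretation} is
thus a set of atoms $A(d)$ and $P(d,e)$ with $d,e\in\Delta$. The role $P^-$
denotes the converse of $P$, the concept $\exists R$ the set of elements with an
$R$-successor, and $\lnot B$ the complement of $B$. Inclusions are read as set
containment, and $(\mathsf{funct}\ R)$ allows each element at most one
$R$-successor. We write $\Mod(\K)$ for the set of models of $\K$. A KB is
\emph{coherent} if each name occurring in it is nonempty in some model.

\section{Model-based Expansion and Contraction}
\label{sec:framework}

We recall the framework of~\cite{ZKNC} and then introduce our example.

\subsection{Definition of the Semantics}

\paragraph{Tasks}
The input is a KB $\K=\T\cup\A$ and a KB $\N$ that describes the change. For
contraction we only need the case where $\N$ is a single assertion. The task
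determines a set $\M$ of \emph{candidates}:
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Expansion & Contraction\\ \hline
KB evolution & $\Mod(\N)$ & $\{\J\mid \J\not\models\N\}$\\ \hline
ABox evolution ($\N$ an ABox) & $\Mod(\T\cup\N)$ &
  $\Mod(\T)\setminus\Mod(\N)$\\ \hline
\end{tabular}
\end{center}
\emph{TBox evolution} is KB evolution where $\N$ is a TBox, so a counterexample
for the former is also one for the latter. For expansion, $\N$ has to be
coherent, and in the ABox case so does $\T\cup\N$. For contraction, $\N$ must
not be a tautology.

\paragraph{Distances}
Let $\I\ominus\J$ be the symmetric difference of $\I$ and $\J$. There are four
distances. The distance $\dist^a_\subseteq(\I,\J)$ is the set of \emph{atoms}
$\I\ominus\J$, and $\dist^s_\subseteq(\I,\J)$ is the set of \emph{symbols}
(concept and role names) occurring in it. Both are ordered by inclusion. The
\emph{counts} $\dist^a_\#$ and $\dist^s_\#$ are the sizes of these two sets.

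\paragraph{Local and Global Selection}
Given a distance $\dist$, a candidate $\J$ is \emph{selected}
\begin{itemize}
\item \emph{locally}, if there is an $\I\in\Mod(\K)$ such that no $\J'\in\M$
  satisfies $\dist(\I,\J')<\dist(\I,\J)$;
\item \emph{globally}, if there is an $\I\in\Mod(\K)$ such that no
  $\I'\in\Mod(\K)$ and $\J'\in\M$ satisfy $\dist(\I',\J')<\dist(\I,\J)$.
\end{itemize}
Global selection, which follows Satoh~\cite{Satoh} and Dalal~\cite{Dalal},
implies local selection. We obtain eight semantics $\loc^y_z$ and $\glob^y_z$,
where $y\in\{a,s\}$ and $z\in\{\subseteq,\#\}$. The \emph{result} of expansion is
the set of selected candidates. The result of contraction is this set together
with $\Mod(\K)$. A result is \emph{expressible} in a DL if it equals $\Mod(\K')$
for some KB $\K'$ of that DL. A DL is \emph{closed} under a task if all inputs
written in it have results expressible in it.

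\paragraph{Finite Counts}
Counts are introduced in~\cite{ZKNC} as natural numbers. Infinite differences
are acknowledged there, but no rule for comparing them is given, and the proof
of Theorem~4.4 there uses that a strictly larger difference has a strictly
larger count. We therefore work with \emph{finite counts}: under a
$\#$-semantics, the model $\I$ that witnesses the selection of $\J$ must be at
finite distance from $\J$. Our proof is unchanged if one instead admits infinite
counts and breaks ties between them by inclusion. The option of leaving such
ties unbroken is treated in Section~\ref{sec:infinite}.

\subsection{Running Example}

\begin{example}\label{ex:running}
Tutors are exactly those who teach something, whatever is taught is a course,
and retired people are not tutors. Ann is a tutor. This is the \dlcore KB
$\K=\T\cup\A$ with
\begin{align*}
  \T &= \{\,\Tutor\ISA\exists\Teaches,\quad \exists\Teaches\ISA\Tutor,\\
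     &\qquad \exists\Teaches^-\ISA\Course,\quad \Retired\ISA\lnot\Tutor\,\},\\
  \A &= \{\,\Tutor(\ann)\,\}.
\end{align*}
Table~\ref{tab:tasks} gives a single-assertion change $\N$ for each task. All
four are legal inputs: neither contracted assertion is a tautology, and both
$\{\Tutor\ISA\lnot\exists\Teaches\}$ and $\T\cup\{\Retired(\ann)\}$ are
coherent.
\end{example}

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Task & Assertion in $\N$ & Atoms $F$ & Symbols $S$\\ \hline
TBox expansion & $\Tutor\ISA\lnot\exists\Teaches$ & $\{\Tutor(\ann)\}$ &
  $\{\Teaches\}$\\ \hline
TBox contraction & $\Tutor\ISA\exists\Teaches$ & $\{\Tutor(\ann)\}$ &
  $\{\Teaches\}$\\ \hline
ABox expansion & $\Retired(\ann)$ & $\{\Retired(\ann)\}$ &
  $\{\Teaches,\Tutor,\Retired\}$\\ \hline
ABox contraction & $\Tutor(\ann)$ & $\emptyset$ &
  $\{\Teaches,\Tutor\}$\\ \hline
\end{tabular}
\caption{The four changes. The sets $F$ and $S$ are used in the proof of
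Theorem~\ref{thm:main}.}
\label{tab:tasks}
\end{table}

\section{Inexpressibility of Model-based Evolution}
\label{sec:main}

Call an interpretation \emph{role-free} if it contains no role atom. Two
role-free interpretations \emph{agree at} $d\in\Delta$ if they contain the same
atoms of the form $A(d)$. Role-free models can be recognized element by element.

\begin{lemma}\label{lem:local}
Let $\K'$ be a \dlfr KB and $\J$ a role-free interpretation. If for every
$d\in\Delta$ some role-free model of $\K'$ agrees with $\J$ at $d$, then
$\J\models\K'$.
\end{lemma}

\begin{proof}
Since $\K'$ has a role-free model, it contains no assertion $P(a,b)$. Its role
inclusions and functionality assertions hold vacuously in $\J$. In role-free
interpretations every $\exists R$ is empty, so two of them that agree at $d$ put
$d$ into the same concepts. Hence, if $\J$ violated an assertion $B(d)$ of
$\K'$, or an inclusion $B\ISA C$ of $\K'$ at an element $d$, then so would the
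model that agrees with $\J$ at $d$.
\end{proof}

\begin{theorem}\label{thm:main}
For each of the eight semantics, with finite counts, \dlfr is not closed under
any of TBox expansion, TBox contraction, ABox expansion, and ABox contraction.
Moreover, this holds already for the \dlcore KB of Example~\ref{ex:running} and
the single \dlcore assertions of Table~\ref{tab:tasks}.
\end{theorem}

\begin{proof}
Fix a semantics and a row of the table. For $X\subseteq\Delta$ consider the
role-free interpretation
\[
  \J_X = F\cup\{\Course(d)\mid d\in X\}.
\]
Every $\J_X$ is a candidate. Indeed, in the TBox rows its only tutor teaches
nothing. In the ABox rows it has no tutors and no teaching, so it satisfies $\T$
and falsifies $\Tutor(\ann)$, and for expansion it contains $\Retired(\ann)$.

\medskip\noindent
\textit{Step 1: $\J_{\{b\}}$ is in the result for every $b\in\Delta$.}
Any $\I\in\Mod(\K)$ and $\J\in\M$ differ on at least $|S|$ symbols, and hence on
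at least $|S|$ atoms. In the TBox rows this only says that no model of $\K$ is a
candidate, which holds because $\K$ contains $\Tutor(\ann)$ and
$\Tutor\ISA\exists\Teaches$. In the ABox rows, $\I$ makes Ann a tutor who teaches
something and is not retired. In $\J$, which satisfies $\T$, she is not a tutor
and teaches nothing, and for expansion she is retired.

The model $\{\Tutor(\ann),\Teaches(\ann,b),\Course(b)\}$ of $\K$ differs from
$\J_{\{b\}}$ on exactly $|S|$ atoms, one for each symbol of $S$. So the atom and
symbol differences of this pair have the least possible size. Being finite, they
are also minimal under inclusion. Thus $\J_{\{b\}}$ is selected globally, and
therefore also locally.

\medskip\noindent
\textit{Step 2: $\J_\emptyset$ is not in the result.}
Let $\I\in\Mod(\K)$, and let $X$ be its set of courses. Since Ann teaches
something, $X\neq\emptyset$; in particular, $\J_\emptyset\notin\Mod(\K)$. The
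difference $\I\ominus\J_X$ does not mention $\Course$, and
\[
  \I\ominus\J_\emptyset = (\I\ominus\J_X)\cup\{\Course(d)\mid d\in X\}.
\]
Replacing $\J_\emptyset$ by the candidate $\J_X$ therefore strictly shrinks both
the atom and the symbol difference, and so lowers any finite count. As $\I$ was
arbitrary, $\J_\emptyset$ is not selected locally, and therefore not globally.

\medskip\noindent
\textit{Step 3.}
Suppose that the result is $\Mod(\K')$ for a \dlfr KB $\K'$. At any $d\in\Delta$,
the interpretation $\J_\emptyset$ agrees with $\J_{\{b\}}$ for $b\neq d$, which
is a model of $\K'$ by Step~1. Lemma~\ref{lem:local} gives
$\J_\emptyset\models\K'$, contradicting Step~2.
\end{proof}

The target language enters only through Lemma~\ref{lem:local}, which remains
true in much richer DLs. In particular, adding disjunction of concepts does not
help.

\begin{corollary}\label{cor:shoiq}
With finite counts, none of the 32 results obtained from
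Example~\ref{ex:running} is expressible in $\mathcal{SHOIQ}$ (without the
universal role).
\end{corollary}

\begin{proof}
It suffices to extend the lemma. Transitivity axioms hold vacuously in role-free
interpretations. Each existential, universal, or number restriction has the same
extension, $\emptyset$ or $\Delta$, in all of them. Nominals have fixed
extensions, and Boolean connectives act element by element. So role-free
interpretations that agree at $d$ still put $d$ into the same concepts.
\end{proof}

\section{Infinite Counts}
\label{sec:infinite}

In this section we use \emph{cardinal counts}: $\aleph_0$ is admitted as a
distance larger than all natural numbers. A model of $\K$ that is infinitely far
from every candidate then selects all of them locally. This makes the TBox part
of~\cite[Theorem~4.4]{ZKNC} false for $\loc^a_\#$, so a convention such as the
one in Section~\ref{sec:framework} is necessary for that theorem.

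\begin{proposition}\label{prop:false}
Let $\K$ be a \dlfr KB and $\N$ a \dlfr TBox. Under $\loc^a_\#$ with cardinal
counts, the expansion of $\K$ with $\N$ is $\Mod(\K)$ if $\K\models\N$, and
$\Mod(\N)$ otherwise.
\end{proposition}

\begin{proof}
If $\K\models\N$, each model of $\K$ is its own unique nearest candidate.
Otherwise, let $\I\in\Mod(\K)$ violate $\N$. Take a bijection
$h\colon\Delta\times\mathbb{N}\to\Delta$ with $h(c,0)=c$ for the finitely many
constants $c$ of $\K$. Let $\I^*$ be the union, over $n\in\mathbb{N}$, of the
copies of $\I$ under $d\mapsto h(d,n)$. The copies are disjoint, so $\I^*$
satisfies the TBox of $\K$, and copy $0$ supplies the ABox. Changing finitely many
atoms leaves all elements of some copy untouched, and $\N$ is still violated
there. Hence every model of $\N$ is at distance $\aleph_0$ from $\I^*$ and is
selected.
\end{proof}

There is no other exception.

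\begin{proposition}\label{prop:rest}
With cardinal counts, \dlfr is not closed in any of the other 31 combinations of
task and semantics, nor under general KB expansion for $\loc^a_\#$. This holds
already for \dlcore inputs where $\N$ is a single assertion.
\end{proposition}

\begin{proof}
In Example~\ref{ex:running}, the least global count is the finite number $|S|$.
Also, every model of $\K$ becomes a candidate by changing at most four symbols.
So for all semantics except $\loc^a_\#$ the results are the same as with finite
counts, and Theorem~\ref{thm:main} applies. It remains to treat $\loc^a_\#$.

For \emph{TBox contraction} we keep the example. Consider the model of $\K$ in
which $\Tutor$ and $\Course$ are $\Delta$, the role $\Teaches$ is
$\Delta\times\Delta$, and all other names are empty. Every candidate has an
element that teaches nothing, so it is infinitely far from this model. The result
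is therefore $\Mod(\K)\cup\M$. It contains $\{\Tutor(b)\}$ for every $b$ but not
$\emptyset$, so it is inexpressible by Lemma~\ref{lem:local}.

For the other tasks, let $a,b,c,e$ be distinct. Suppose that $\J_1$ and $\J_2$
are models of a \dlfr KB, that $\J_3$ arises from $\J_2$ by swapping $a$ and $b$,
and that $\J_1\subseteq\J_3$. Then $\J_3$ is a model too, since it inherits the
TBox from $\J_2$ and the ABox from $\J_1$. In each case we give such $\J_1,\J_2$
inside the result with $\J_3$ outside.
\begin{itemize}
\item \emph{ABox contraction} of $\{A\ISA A',\,A(a)\}$ by $A'(a)$.
  The nearest candidate to a model $\I$ is $\I\setminus\{A(a),A'(a)\}$. Take
  $\J_1=\emptyset$ and $\J_2=\{A'(b)\}$. Then $\J_3=\{A'(a)\}$ is neither a
  candidate nor a model of the initial KB.
\item \emph{ABox expansion} of $\{A\ISA\lnot\exists P,\,A(a)\}$ with
  $\exists P(a)$. The nearest candidates to a model arise by deleting $A(a)$ and
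  adding one atom $P(a,d)$, so they give $a$ exactly one successor. Take
  $\J_1=\{P(a,c)\}$ and $\J_2=\{P(a,c),P(b,c),P(b,e)\}$. Then $\J_3$ gives $a$
  two successors.
\item \emph{KB expansion} of $\{A\ISA A'\}$ with $A(a)$.
  The nearest candidate to a model $\I$ is $\I\cup\{A(a)\}$, which can violate
  $A\ISA A'$ only at $a$. Take $\J_1=\{A(a)\}$ and $\J_2=\{A(a),A(b),A'(b)\}$.
  Then $\J_3$ violates the inclusion at $b$.\qedhere
\end{itemize}
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Evolution in Propositional Fragments}

A standard way to show that a belief change operator leaves a fragment is to
exhibit a result that lacks a closure property of the fragment, such as closure
under intersection for Horn theories. See Creignou, Ktari, and Papini~\cite{CKP}
and Haret and Woltran~\cite{HW} on belief change in such fragments. We follow
this method, with Lemma~\ref{lem:local} as the closure property. In fact,
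$\J_\emptyset=\J_{\{b\}}\cap\J_{\{c\}}$ for $b\neq c$.

\subsection{Evolution in Description Logics}

De Giacomo et al.~\cite{DLPR} studied failures of closure under instance-level
update and erasure, and Liu et al.~\cite{LLMW} did so for updates in expressive
DLs. Calvanese et al.~\cite{CKNZ} proved inexpressibility for several of the
expansion semantics considered here. Their work was extended in~\cite{ZKNC},
which is the closest to ours and is the source of both the framework and the
theorem. Our example also borrows from~\cite{ZKNC} the device of equating a
concept with the domain of a role. In the ABox arguments there, the difficulty
comes from choosing a \emph{new} role successor. Here it comes from what is left
of the \emph{old} one.

Kharlamov and Zheleznyakov~\cite{KZ}, and the same authors with
Calvanese~\cite{KZC}, analyzed the causes of inexpressibility for ABox expansion
under these semantics and identified a well-behaved fragment. Qi et
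al.~\cite{Qi} studied approximations for two model-based ABox revision operators.
In view of this work, we claim no priority for individual ABox expansion cases;
our contribution is the short argument common to all tasks and semantics.

\subsection{Forgetting}

That eliminating a role can leave behind a statement that a concept is nonempty
is known from uniform interpolation. Kontchakov, Wolter, and
Zakharyaschev~\cite{KWZ} add the universal modality to \dllite in order to
express such consequences. Our example produces the same effect by minimal
change.

\section{Conclusions and Future Work}
\label{sec:conclusion}

With finite counts, one phenomenon suffices to make all eight semantics
inexpressible in \dlfr for all four tasks: minimal change preserves an anonymous
individual after the last role atom leading to it has been deleted. With cardinal
counts, TBox expansion under $\loc^a_\#$ is the only one of the 32 combinations
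under which \dlfr is closed.

Like~\cite{ZKNC}, we have asked for exact equality of sets of models. If
auxiliary symbols may be introduced and then projected away, a fresh role can
assert that a course exists, and our argument does not apply. It would be
interesting to have an equally uniform analysis of that more liberal notion.

\begin{thebibliography}{99}\small

\bibitem{ZKNC}
D.~Zheleznyakov, E.~Kharlamov, W.~Nutt, D.~Calvanese,
On expansion and contraction of DL-Lite knowledge bases,
J.\ Web Semantics (2019), doi:10.1016/j.websem.2018.12.002.
Numbering follows arXiv:2001.09365.

\bibitem{CDLLR}
D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, R.~Rosati,
Tractable reasoning and efficient query answering in description logics: The
DL-Lite family, J.\ Automated Reasoning 39 (2007) 385--429.

\bibitem{Satoh}
K.~Satoh, Nonmonotonic reasoning by minimal belief revision,
in: Proc.\ FGCS, 1988.

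\bibitem{Dalal}
M.~Dalal, Investigations into a theory of knowledge base revision,
in: Proc.\ AAAI, 1988.

\bibitem{CKP}
N.~Creignou, R.~Ktari, O.~Papini,
Belief update within propositional fragments,
J.\ Artificial Intelligence Research 61 (2018) 807--834.

\bibitem{HW}
A.~Haret, S.~Woltran,
Deviation in belief change on fragments of propositional logic,
CEUR Workshop Proceedings 1928, 2017.

\bibitem{DLPR}
G.~De~Giacomo, M.~Lenzerini, A.~Poggi, R.~Rosati,
On instance-level update and erasure in description logic ontologies,
J.\ Logic and Computation 19 (2009) 745--770.

\bibitem{LLMW}
H.~Liu, C.~Lutz, M.~Mili\v{c}i\'{c}, F.~Wolter,
Foundations of instance level updates in expressive description logics,
Artificial Intelligence 175 (2011) 2170--2197.

\bibitem{CKNZ}
D.~Calvanese, E.~Kharlamov, W.~Nutt, D.~Zheleznyakov,
Evolution of DL-Lite knowledge bases, in: Proc.\ ISWC, 2010.

\bibitem{KZ}
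E.~Kharlamov, D.~Zheleznyakov,
Capturing instance level ontology evolution for DL-Lite,
in: Proc.\ ISWC, 2011.

\bibitem{KZC}
E.~Kharlamov, D.~Zheleznyakov, D.~Calvanese,
Capturing model-based ontology evolution at the instance level: The case of
DL-Lite, J.\ Computer and System Sciences 79 (2013) 835--872.

\bibitem{Qi}
G.~Qi, Z.~Wang, K.~Wang, X.~Fu, Z.~Zhuang,
Approximating model-based ABox revision in DL-Lite: Theory and practice,
in: Proc.\ AAAI, 2015.

\bibitem{KWZ}
R.~Kontchakov, F.~Wolter, M.~Zakharyaschev,
Logic-based ontology comparison and module extraction, with an application to
DL-Lite, Artificial Intelligence 174 (2010) 1093--1141.

\end{thebibliography}
\end{document}
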